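# Perfect Sample Privacy in Distributed Stochastic Optimization with Secret Random Batch Sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that agents with no trusted neighbor can converge to the exact optimum while their entire communication is statistically independent of each data sample. The samples of each agent are i.i.d. from an unknown distribution, gradients are bounded, and the adversary does not observe how many samples an agent reads. For smooth convex problems we give an explicit algorithm in which each agent draws one secret, heavy-tailed batch size. We then prove a general conversion, which is not computationally efficient. Every 1-differentially private mechanism on $b$ samples with finite alphabets can be replaced by one that has the same output law, leaks nothing about any single sample, and reads more than $t$ samples with probability $O(\sqrt{b/t})$. For $n$ agents and normalized strongly convex problems of bounded condition number in dimension $d$, consider the sample budget that each agent respects with probability $0.9$. For root-mean-square error $\alpha\le 1/(80n)$, the least such budget is of order $1/(n\alpha^2)+\sqrt{d/n}/\alpha$, up to a factor $\sqrt{\ln(d/\alpha)}$ in the second term. In the worst case, a sample-size tail of order $t^{-1/2}$ is unavoidable.

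## 1. Introduction

In distributed stochastic optimization, networked agents minimize an average of expected losses, each using only its own samples and the messages of its neighbors. Consensus-based gradient methods for this task go back to Tsitsiklis et al. (1986) and Nedić and Ozdaglar (2009), and are now standard in learning and estimation. Keeping the samples local does not keep them secret, since they can be reconstructed from shared gradients (Zhu et al., 2019).

The ideal remedy would cost no accuracy, trust no neighbor, and reveal nothing about a sample. Correlated noise (Gade and Vaidya, 2018) and pairwise encryption (Zhang et al., 2019) retain accuracy but need honest neighbors. Differential privacy (Dwork et al., 2006) needs no trust, but its leakage parameters must be positive, because at zero the output law cannot depend on the data. Subsampling reduces these parameters without bringing them to zero (Kasiviswanathan et al., 2011); Feldman et al. (2026) study how this is affected by observable batch counts.

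A further line of work hides gradients behind quantization (Wang and Başar, 2023) or private random stepsizes (Wang and Poor, 2023). Zhou et al. (2026) combine stochastic rounding, random stepsizes, Paillier encryption and an attenuation factor, and obtain almost sure convergence. They argue that an agent stays protected when all its neighbors collude and the encryption fails, because many gradient values explain the same messages. This does not make those values equally likely. It leaves open whether, in the same adversarial setting, the messages can carry no information at all about a sample.

That requirement was named *perfect sample privacy* by Rassouli et al. (2020), whose work is the closest to ours. They construct such disclosures for a fixed number of samples with a known joint law. Noiseless privacy (Bhaskar et al., 2011) also protects a record by the randomness of the other records. An optimization algorithm, however, does not know the data distribution, so independence must hold for all distributions at once.

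We show that this is achievable when the batch size is a secret random variable, and we determine the cost.

1. For smooth convex problems with bounded sample gradients, an explicit gradient estimator makes the recursion of Zhou et al. perfectly private and keeps its almost sure convergence (Theorems 1 and 2).
2. Every 1-differentially private mechanism with finite alphabets can be made perfectly private without changing its output law on i.i.d. data. Each quantile of the sample size grows only by a constant factor. An approximate version holds for concentrated differential privacy (Theorem 3).
3. For well-conditioned strongly convex problems we prove nearly matching upper and lower bounds on the sample size (Theorems 4 and 5). Up to logarithms, they agree with the cost of approximate differential privacy at $\epsilon=1$ without a trusted server (Lowy and Razaviyayn, 2023).

The guarantees concern i.i.d. data and require the sample counts to stay hidden. These counts are almost surely finite but have infinite mean, and Theorem 5 shows that this cannot be avoided.

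**Notations:** $\|\cdot\|$ is the Euclidean norm, $\mathrm i$ is the imaginary unit, and $[z]$ is the point mass at $z$. We write $\bar z_r=\frac1r\sum_{l\le r}z_l$. The Hamming distance is $\mathrm d(\cdot,\cdot)$, and two tuples are *adjacent* if it is at most one. The letters $c$ and $C$ denote positive constants that may change between occurrences.

## 2. Preliminaries

### 2.1 Problem Formulation

Agents $1,\dots,n$ communicate over an undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$. They minimize
$$F(\mathbf x)=\frac1n\sum_{i=1}^n f_i(\mathbf x),\qquad f_i(\mathbf x)=\mathbb E_{\eta\sim\mathcal O_i}[\ell_i(\mathbf x,\eta)],\qquad \mathbf x\in\mathbb R^d,$$
where $\nabla f_i=\mathbb E[\nabla\ell_i]$. Agent $i$ does not know $\mathcal O_i$. It has private coins and an unlimited supply of i.i.d. samples from $\mathcal O_i$. All coins and samples are independent.

**Assumption 1.** $\mathcal G$ is connected.

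**Assumption 2.** $F$ is convex and has a minimizer, each $\nabla f_i$ is $L$-Lipschitz, and $\|\nabla\ell_i(\mathbf x,\eta)\|\le1$ for all $\mathbf x$ and $\eta$.

The gradient bound, normalized here to one, is stronger than the variance bound of Zhou et al. For sample complexity we use the following constrained setting instead.

**Assumption 3.** On a closed convex set $\mathcal K$, we have $\|\nabla\ell_i\|\le1$, and $F$ is twice continuously differentiable with $I\preceq\nabla^2F\preceq LI$, where $L\ge2$. The target $\mathbf x^*$ is the minimizer of $F$ on $\mathcal K$.

Under Assumption 3, $\mathcal K$ has diameter at most $2$, since $\|\mathbf x-\mathbf y\|\le\|\nabla F(\mathbf x)-\nabla F(\mathbf y)\|$.

### 2.2 Quantized Recursion with Attenuation

Zhou et al. (2026) study the recursion
$$\mathbf x_i^{k+1}=\mathbf x_i^k+\gamma^k\sum_{j\in\mathcal N_i}w_{ij}(\tilde{\mathbf x}_j^k-\tilde{\mathbf x}_i^k)-\Lambda_i^k\mathbf g_i^k. \tag{1}$$
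Here $w_{ij}=w_{ji}\in(0,1]$, $\gamma^k>0$, and the tilde denotes unbiased stochastic rounding to a fixed grid. The matrix $\Lambda_i^k$ is diagonal and independently drawn, and its entries have mean $\lambda_i^k\ge0$ and variance $(\sigma_i^k)^2$. Suppose that for all $i,j$,
$$\sum_k\lambda_i^k=\sum_k\gamma^k=\infty,\qquad \sum_k\Big((\gamma^k)^2+\frac{(\lambda_i^k)^2+(\sigma_i^k)^2}{\gamma^k}+|\lambda_i^k-\lambda_j^k|\Big)<\infty. \tag{2}$$
Their Theorem 1 gives the following. Under Assumptions 1 and 2 and condition (2), if each $\mathbf g_i^k$ is conditionally unbiased for $\nabla f_i(\mathbf x_i^k)$ with uniformly bounded variance, then all states converge almost surely to a common minimizer.

### 2.3 Differential Privacy

Let $\mathcal X$ and $\mathcal Y$ be finite sets. A *mechanism* $A$ assigns a law $A(\cdot\,|\,\mathbf z)$ on $\mathcal Y$ to each $\mathbf z\in\mathcal X^b$. We write $A(P_1,\dots,P_b)$ for its multilinear extension to signed measures, and $A(P^b)=A(P,\dots,P)$.

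The mechanism is *$\epsilon$-differentially private* if $A(y|\mathbf z)\le e^\epsilon A(y|\mathbf z')$ for all $y$ and all adjacent inputs. It is *$\rho$-zCDP* (zero-concentrated differentially private) if
$$\sum_yA(y|\mathbf z)^{1+q}A(y|\mathbf z')^{-q}\le e^{q(1+q)\rho k^2}\qquad\text{for all }q>0\text{ and }\mathrm d(\mathbf z,\mathbf z')\le k \tag{3}$$
holds with $k=1$. Bun and Steinke (2016) prove that (3) then holds for every $k$. They also show that adding $N(0,s^2I)$ noise to a statistic of Euclidean sensitivity $\Delta$, followed by any post-processing, is $\Delta^2/(2s^2)$-zCDP.

## 3. The Proposed Algorithms and Performance Analyses

### 3.1 Privacy-Preserving Algorithm Design

The law of a random sign is determined by its mean. Stochastic rounding to a sign therefore hides a sample completely, provided the conditional mean of the rounded quantity does not depend on that sample. The sum
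$$\bar z_r+(\bar z_{2r}-\bar z_r)+(\bar z_{4r}-\bar z_{2r})+\cdots$$
gives every sample total weight zero. We evaluate one randomly chosen difference, as in Rhee and Glynn (2015). To allow rounding, we replace the reweighted difference by a bounded quantity with the same conditional means. The result is a Bernoulli factory in the sense of Keane and O'Brien (1994), with an added independence property.

Fix an integer $m\ge1$, the number of samples to be protected jointly. For $\nu=1,\dots,6m$ put
$$\vartheta_\nu=\frac{(2\nu-1)\pi}{6m},\qquad s_\nu=\sqrt{2m}\sin\vartheta_\nu,\qquad c_\nu=\frac{(-1)^{\nu+1}\cos^{2m}\vartheta_\nu}{12m\sqrt{2m}\,\sin^2(\vartheta_\nu/2)}.$$
For $j\ge0$ let $r_j=2^jm$ and $\pi_j=2^{-j/2}/\kappa$, where $\kappa=2+\sqrt2$. Then $\sum_j\pi_j=1$. For $z_1,z_2,\ldots\in[-1,1]$ define
$$\psi_j=\sum_\nu c_\nu\operatorname{Im}\prod_{l=1}^{r_j}\Big(1+\mathrm i s_\nu\frac{z_{r_j+l}-z_l}{2\sqrt{r_j}}\Big),\qquad U_j=\bar z_m+\frac{\kappa}{\sqrt m}\psi_j. \tag{4}$$
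Isolating the linear part of such a product is a classical device from the study of Rademacher projections (see Pisier, 1989).

In Algorithm 1, the samples of agent $i$ carry fixed public labels $\eta_{i,l}^k$ with $k\ge0$ and $l\ge1$, so that each iteration has its own supply. The reduction from vectors to scalars follows Duchi et al. (2018).

**Algorithm 1.** Distributed stochastic gradient descent with secret batch sizes

*Levels.* Agent $i$ uses a secret level $J$ with $\mathbb P(J=j)=\pi_j$. In *variant A* it draws $J$ once. In *variant B* it draws $J$ independently at every iteration.

*At iteration $k$,* agent $i$ does the following.

1. It draws $\mathbf u\sim N(0,I_d)$.
2. For $l\le2r_J$, it computes $\mathbf v_l=\nabla\ell_i(\mathbf x_i^k,\eta_{i,l}^k)$ and $z_l=\|\mathbf v_l\|\operatorname{sign}\langle\mathbf u,\mathbf v_l\rangle$.
3. It draws $\varsigma\in\{-1,1\}$ with mean $U_J/9$.
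4. It performs (1) with $\mathbf g_i^k=9\sqrt{\pi/2}\,\varsigma\,\mathbf u$.

Since $\mathbb P(J\ge j)=2^{-j/2}$, the batch size $N=2r_J$ satisfies $\mathbb P(N>t)\le\sqrt{2m/t}$. In variant A it is constant during the run.

### 3.2 Convergence Analysis

We first establish the properties of (4).

**Lemma 1.** Every polynomial $q$ of degree at most $m$ satisfies $\sum_\nu c_\nu q(s_\nu)=q'(0)$. Moreover, $\sum_\nu|c_\nu|e^{s_\nu^2/2}\le3\sqrt{m/2}$.

*Proof.* The interpolation formula of Riesz (1914) states that every trigonometric polynomial $R$ of degree at most $3m$ satisfies
$$R'(0)=\sum_{\nu=1}^{6m}\frac{(-1)^{\nu+1}}{12m\sin^2(\vartheta_\nu/2)}R(\vartheta_\nu).$$
Taking $R(\vartheta)=\sin3m\vartheta$ shows that the absolute values of these coefficients sum to $3m$. Taking $R(\vartheta)=q(\sqrt{2m}\sin\vartheta)\cos^{2m}\vartheta$ gives the first claim. The second follows from $\cos^{2m}\vartheta_\nu\le e^{-m\sin^2\vartheta_\nu}=e^{-s_\nu^2/2}$. ∎

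**Lemma 2.** We always have $|U_j|\le4+3\sqrt2<9$. Suppose that the $z_l$ are independent.

(a) If all $z_l$ have mean $\mu$, then $\mathbb EU_j=\mu$ for every $j$.

(b) If all but at most $m$ of them have mean $\mu$, then $\sum_j\pi_j\mathbb EU_j=\mu$.

*Proof.* Each product in (4) has modulus at most $(1+s_\nu^2/r_j)^{r_j/2}\le e^{s_\nu^2/2}$. Lemma 1 gives $|U_j|\le1+3\kappa/\sqrt2=4+3\sqrt2$.

Put $\Delta_l=\mathbb E[z_{r_j+l}-z_l]/(2\sqrt{r_j})$. By independence, the expected product is $\prod_l(1+\mathrm is_\nu\Delta_l)$. At most $m$ of the $\Delta_l$ are nonzero, so its imaginary part is a polynomial in $s_\nu$ of degree at most $m$. Lemma 1 yields
$$\mathbb E\psi_j=\sum_l\Delta_l=\sqrt{r_j}\;\mathbb E[\bar z_{r_{j+1}}-\bar z_{r_j}].$$
This proves (a). Since $\pi_j\kappa\sqrt{r_j/m}=1$, the sum in (b) telescopes to $\lim_j\mathbb E\bar z_{r_j}=\mu$. ∎

Let $\mu_i(\mathbf x,\mathbf u)$ be the mean of $z_l$ at state $\mathbf x$ and direction $\mathbf u$. Call agent $i$ *ideal* if it reads no samples and draws $\varsigma$ with mean $\mu_i(\mathbf x_i^k,\mathbf u)/9$.

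**Theorem 1.** Under Assumptions 1 and 2 and condition (2), in either variant of Algorithm 1, all states converge almost surely to a common minimizer of $F$.

*Proof.* By Lemma 2(a), whatever the levels are, the states have the same law as in a run with ideal agents. We have $\mathbb E[\mathbf u\,\|\mathbf v\|\operatorname{sign}\langle\mathbf u,\mathbf v\rangle]=\sqrt{2/\pi}\,\mathbf v$ for every $\mathbf v$. Hence, in the ideal run, $\mathbf g_i^k$ has conditional mean $\nabla f_i(\mathbf x_i^k)$ and conditional second moment $81\pi d/2$. The result quoted in Section 2.2 applies. ∎

### 3.3 Privacy Analysis

**Definition 1.** An *adversary* against agent $i$ controls all other agents and may make them deviate from the protocol. It reads every message in plaintext, has unlimited computing power, and may know all distributions. It does not observe the private coins or samples of agent $i$. Nor does it observe, directly or through timing, how many samples that agent reads.

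**Definition 2.** An algorithm has *perfect sample privacy* if, for all data distributions, the transcript $\Pi$ of all messages is independent of each single sample. A fixed set $S$ of samples of agent $i$ has *zero influence* if, for all distributions and adversaries, replacing the samples in $S$ by arbitrary fixed values leaves the law of the adversary's view unchanged.

Zero influence implies that the view is independent of the samples in $S$ jointly. Our algorithms achieve zero influence, while our lower bound assumes only perfect sample privacy.

**Theorem 2.** Suppose $\|\nabla\ell_i\|\le1$. In variant A, every set of at most $m$ samples from one iteration has zero influence on the whole infinite run. In variant B, so does every set with at most $m$ samples from each iteration. Both statements remain true if the adversary is also shown agent $i$'s states, directions, estimates $\mathbf g_i^k$, stepsizes and coupling weights.

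*Proof.* Replace the samples in such a set by fixed values, and condition on the levels of agent $i$. The enlarged view is generated by a sequence of probability kernels. Only the kernels that generate the signs $\varsigma$ involve the agent's samples or levels.

The samples of iteration $k$ are independent of the earlier view. At level $j$, the sign is therefore generated by a kernel $H_{k,j}$ with mean $\mathbb EU_j/9$, where the expectation is taken at the current state and direction. Let $H_k$ be the ideal kernel. A sign's law is determined by its mean, so Lemma 2(b) gives
$$\sum_j\pi_jH_{k,j}=H_k.$$
Lemma 2(a) gives $H_{k,j}=H_k$ whenever no sample of iteration $k$ has been replaced.

The law of any finite part of the view is linear in each of these kernels. In variant A at most one of them depends on the level. In variant B their levels are independent. In both cases, averaging over the levels gives the ideal law, which does not involve the substituted values. Finite parts determine the law of the infinite view. ∎

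**Remark 1.** Some protection survives if the level is exposed or the data are not i.i.d. Each sample enters only one sign. By Lemma 2, the probability of either sign varies by a factor below $23$ over all inputs. Algorithm 1 is thus always $(\ln23)$-differentially private.

### 3.4 From Differential Privacy to Perfect Privacy

The estimator above has variance of order $d$. To reach the optimal sample size we prove a general conversion theorem.

The first lemma is a Rademacher version of the subgaussian comparison theorem of van Handel (2025), and is proved by the tensorization argument of Liu (2025). We claim no novelty for it. Related comparisons appear in arXiv:2612.36381.

**Lemma 3.** There is a universal $c_0>0$ with the following property. Let $Y$ take finitely many values, and let $V=v(Y)\in\mathbb R^I$, with $I$ finite, satisfy
$$\|V\|_\infty\le1,\qquad \mathbb Ee^{\langle u,V\rangle}\le e^{16\|u\|^2}\quad\text{for all }u. \tag{5}$$
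Then, for $0\le c\le c_0$, $Y$ can be coupled with a uniform $\sigma\in\{-1,1\}^I$ so that $\mathbb E[\sigma|Y]=cV$.

*Proof.* Shrinking $V$ preserves (5), so it suffices to treat $c=c_0$. For a set $S$ of vectors, let $\mathfrak b(S)=\mathbb E\sup_{s\in S}\langle s,\sigma\rangle$, and define $\mathfrak g(S)$ likewise with a standard Gaussian vector. We use two known results with universal constants.

- Every finite $S$ lies in a sum $S_1+S_2$ with $\sup_{s\in S_1}\|s\|_1\le C\mathfrak b(S)$ and $\mathfrak g(S_2)\le C\mathfrak b(S)$ (Bednorz and Latała, 2014, Theorem 1.1).
- The second bound in (5) implies $\mathbb E\sup_{s\in S_2}\langle s,V\rangle\le C\mathfrak g(S_2)$ (Talagrand, 1987).

Together they give a universal $c_0$ with
$$\mathbb E\max_{s\in S}\langle s,c_0V\rangle\le\mathfrak b(S). \tag{6}$$
A concatenation of independent copies of $V$ also satisfies (5), and hence (6).

As the coupling varies, the arrays $(\mathbb E[\sigma\mathbf 1_{Y=y}])_y$ form a compact convex set. If the lemma fails, separation gives vectors $s_y$ such that
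$$c_0\mathbb E\langle s_Y,V\rangle>\Theta:=\max_{\text{couplings}}\mathbb E\langle s_Y,\sigma\rangle.$$
By linear programming duality, there are numbers $\phi_y$ with $\Theta=\mathbb E\phi_Y+\mathbb E\max_y(\langle s_y,\sigma\rangle-\phi_y)$.

Fix $\varepsilon>0$. Let $S_M$ consist of the vectors $\frac1M(s_{y_1},\dots,s_{y_M})$ for which $\frac1M\sum_h\phi_{y_h}\le\mathbb E\phi_Y+\varepsilon$. The dual formula gives $\mathfrak b(S_M)\le\Theta+\varepsilon$.

Now apply (6) to $S_M$ and $M$ independent copies of $V$. The corresponding copies of $Y$ satisfy the constraint with probability tending to one, and all the inner products are bounded uniformly in $M$. The left side of (6) therefore has lower limit at least $c_0\mathbb E\langle s_Y,V\rangle$. For small $\varepsilon$ this is a contradiction. ∎

For a mechanism $A$, a law $P$, a value $z$ and a slot $g\le b$, define the *influence*
$$R^A=A(P,\dots,[z]-P,\dots,P),$$
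with $[z]-P$ in slot $g$. The next lemma moves influence from one half of the data to the other, without changing the output law and without knowing $P$.

**Lemma 4.** Let $r$ be an integer, $1\le\tau\le r$, and $0\le a\le c_0/\sqrt{\tau r}$. Let $A$ and $B$ be mechanisms on $\mathcal X^b$ such that, for all $y$ and all adjacent $\mathbf z,\mathbf z'$,
$$B(y|\mathbf z)\le2A(y|\mathbf z),\qquad B(y|\mathbf z')\le\tau A(y|\mathbf z). \tag{7}$$
There is a mechanism on $b\times2r$ arrays with the following properties for every $P$. On i.i.d. entries of law $P$, its output law is $A(P^b)$. If entry $(g,l)$ is replaced by $z$, its output law is
$$A(P^b)+\frac1{2r}R^A\pm aR^B, \tag{8}$$
with the minus sign for $l\le r$ and the plus sign for $l>r$.

*Proof.* Fix an array $Z$, and let $\hat P_g$ be the empirical law of row $g$. For $g\le b$ and $l\le r$ put
$$\bar A_Z=A(\hat P_1,\dots,\hat P_b),\qquad D_{Z,gl}=B(\hat P_1,\dots,[Z_{g,r+l}]-[Z_{g,l}],\dots,\hat P_b).$$

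*Step 1: a bounded subgaussian vector.* Choose independent uniform columns $\xi_1,\dots,\xi_b$ and an independent fair bit $\omega$. Apply $B$ to $(Z_{g,\xi_g})_g$ if $\omega=1$. Otherwise apply $2A-B$, which is a mechanism by (7). The output $Y$ has law $\bar A_Z$. With $W_{gl}=\mathbf 1_{\xi_g=r+l}-\mathbf 1_{\xi_g=l}$, Bayes' rule gives
$$V_{gl}:=\frac{D_{Z,gl}(Y)}{\sqrt{\tau r}\,\bar A_Z(Y)}=4\sqrt{r/\tau}\;\mathbb E[\omega W_{gl}\,|\,Y].$$
By (7), $D_{Z,gl}$ is a difference of two measures lying between $0$ and $\tau\bar A_Z$. Hence $|V_{gl}|\le\sqrt{\tau/r}\le1$.

Split a vector $u$ as $u'+u''$, where $u'$ holds the entries of modulus at most $\frac14\sqrt{\tau/r}$. Then $\langle u'',V\rangle\le4\|u''\|^2$. The entries of $\tilde u=4\sqrt{r/\tau}\,u'$ lie in $[-1,1]$, where $\cosh x\le1+x^2$. By Jensen's inequality,
$$\mathbb Ee^{\langle u',V\rangle}\le\frac12+\frac12\prod_g\Big(\frac1r\sum_l\cosh\tilde u_{gl}\Big)\le e^{\|\tilde u\|^2/r}\le e^{16\|u'\|^2}.$$
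Thus (5) holds.

*Step 2: the mechanism.* Apply Lemma 3 with $c=a\sqrt{\tau r}$, and let $H_Z(\cdot|\sigma)$ be the conditional law of $Y$ given $\sigma$. Then
$$\mathbb E_\sigma H_Z(\cdot|\sigma)=\bar A_Z,\qquad \mathbb E_\sigma[\sigma_{gl}H_Z(\cdot|\sigma)]=aD_{Z,gl}. \tag{9}$$
Let $Z^\sigma$ be the array obtained by exchanging entries $(g,l)$ and $(g,r+l)$ wherever $\sigma_{gl}=-1$. Note that $\bar A_{Z^\sigma}=\bar A_Z$ and $D_{Z^\sigma,gl}=\sigma_{gl}D_{Z,gl}$. On input $Z$, the mechanism draws a uniform $\sigma$ and outputs a draw from $H_{Z^\sigma}(\cdot|\sigma)$.

*Step 3: its law.* Let the entries of $Z$ be i.i.d., except that one member of the pair $(g,l),(g,r+l)$ equals $z$. Exchanges in the other pairs preserve the law of $Z$. So, given $\sigma_{gl}$, the array $Z^\sigma$ is independent of the other signs. Averaging over those signs with (9) shows that the output law is
$$\mathbb E[\bar A_{Z^\sigma}+a\sigma_{gl}D_{Z^\sigma,gl}]=\mathbb E[\bar A_Z+aD_{Z,gl}].$$
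The rows are independent and $\mathbb E\hat P_g=P+([z]-P)/(2r)$, so multilinearity gives (8). Averaging (8) over $z\sim P$ gives $A(P^b)$. ∎

A *zero-influence sampler* draws a number $N$ independently of its input sequence, reads the first $N$ inputs, and outputs an element of $\mathcal Y$. For every $P$, its output law on i.i.d. inputs must be unchanged when any one input is replaced by any fixed value.

**Theorem 3.** Let $A$ be a mechanism from $\mathcal X^b$ to $\mathcal Y$, with both sets finite.

(a) If $A$ is 1-differentially private, there is a zero-influence sampler whose output law is exactly $A(P^b)$ for every $P$. It satisfies $\mathbb P(N>t)\le C\sqrt{b/t}$ with a universal $C$.

(b) For each $p\in(0,\frac12)$ there are $c_p,C_p>0$ such that the following holds. If $0<\zeta\le\frac12$ and $A$ is $\rho$-zCDP with $\rho\le c_p/\ln(4b/\zeta)$, there is a zero-influence sampler whose output law is within total variation $\zeta$ of $A(P^b)$ for every $P$. It satisfies $\mathbb P(N>t)\le C_p(b/t)^p$.

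*Proof.* *Step 1: cancelling the influence.* Let $0<p\le\frac12$ and $\tau_j=3\cdot2^{(1-2p)j}$. Call mechanisms $A_0,A_1,\dots$ a *ladder* if (7) holds with $(B,A,\tau)=(A_{j'},A_j,\tau_j)$ whenever $j'<j$. Given a ladder, put, for this proof,
$$\pi_j=(1-2^{-p})2^{-pj},\qquad r_j=2^jr_0,\qquad \Omega_j=\sum_{j'<j}\pi_{j'},\qquad a_j=\frac{\Omega_j}{2r_j\pi_j}.$$
We have $a_j\sqrt{\tau_jr_j}\le\sqrt{3/r_0}\big/\big(2(1-2^{-p})\big)$. Choose an integer $r_0\ge3$, depending only on $p$, for which this is at most $c_0$.

The sampler draws $j$ with probability $\pi_j$ and fills a $b\times2r_j$ array, column by column, from its input. Thus $\mathbb P(N>t)\le(2r_0b/t)^p$. For $j=0$ it applies $A_0$ to an independently and uniformly chosen entry of each row, which gives (8) with $a=0$. For $j\ge1$ it uses Lemma 4 with parameters $r_j,\tau_j,a_j$ and
$$A=A_j,\qquad B=\Omega_j^{-1}\sum_{j'<j}\pi_{j'}A_{j'}.$$
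On i.i.d. inputs, the output law is $\sum_j\pi_jA_j(P^b)$.

Now replace the input in position $(g,l)$ by $z$. Put $e_j=\mathbf 1_{l\le r_j}/r_j$ and $S_j=\sum_{j'<j}\pi_{j'}R^{A_{j'}}$. By (8), level $j$ changes the output law by
$$\pi_je_{j+1}R^{A_j}+(e_{j+1}-e_j)S_j=e_{j+1}S_{j+1}-e_jS_j.$$
Since $S_0=0$, the $S_j$ are bounded and $e_j\to0$, these changes sum to zero.

Part (a) follows by taking $p=\frac12$ and $A_j=A$ for all $j$.

*Step 2: a ladder for (b).* Let $h=(1-2p)(\ln2)/4$ and $c_p=h^2/8$. We may assume $\rho>0$. Apply Markov's inequality to (3) with $q=h/(4\rho)\ge1$. For $k\ge1$ and $\mathrm d(\mathbf z,\mathbf z')\le k$, this gives
$$\sum_yA(y|\mathbf z)\,\mathbf 1\{A(y|\mathbf z)>e^{hk^2}A(y|\mathbf z')\}\le e^{-h^2k^2/(8\rho)}\le\Big(\frac\zeta{4b}\Big)^k. \tag{10}$$
Summed over all nonempty $S\subseteq\{1,\dots,b\}$ with $k=|S|$, the right side is at most $\zeta/2$.

Fix $z_0\in\mathcal X$, and let $\mathbf z^S$ be $\mathbf z$ with its entries in $S$ replaced by $z_0$. Set $G_0(y|\mathbf z)=A(y|\mathbf z)$ if $A(y|\mathbf z)\le e^{h|S|^2}A(y|\mathbf z^S)$ for every $S$, and set $G_0(y|\mathbf z)=0$ otherwise. Define the nondecreasing sequence
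$$G_j(y|\mathbf z)=\max_{\mathbf z':\,\mathrm d(\mathbf z,\mathbf z')\le j}e^{-2h\,\mathrm d(\mathbf z,\mathbf z')^2}G_0(y|\mathbf z').$$

Fix $\mathbf z$. Since $G_j\ge G_0$, (10) gives $\sum_y(A-G_j)_+\le\zeta/2$. If $\mathbf z'$ differs from $\mathbf z$ exactly on $S$, then $(\mathbf z')^S=\mathbf z^S$, so its term in the maximum is at most $e^{-h|S|^2}A(y|\mathbf z^S)$. Applying (10) to the pairs $(\mathbf z^S,\mathbf z)$ gives $\sum_y(G_j-A)_+\le\zeta/2$.

Let $A_j(\cdot|\mathbf z)$ be $G_j(\cdot|\mathbf z)$ normalized to mass one. Every normalizing constant is within $\zeta/2\le\frac14$ of one. Hence $A_j$ is within total variation $\zeta$ of $A$, and the ratio of any two normalizing constants is below $2$.

For $j'<j$ we have $G_{j'}\le G_j$. A point at distance $k\le j'$ from $\mathbf z'$ is within distance $k+1\le j$ of any adjacent $\mathbf z$. Since $2h(2k+1)\le4hj$, it follows that
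$$G_{j'}(y|\mathbf z')\le e^{4hj}G_j(y|\mathbf z)=2^{(1-2p)j}G_j(y|\mathbf z).$$
So $(A_j)$ is a ladder, and Step 1 proves (b). ∎

### 3.5 Sample Complexity Analysis

We now consider *terminating algorithms*. These stop almost surely, use messages from a countable set, and output a function $\hat{\mathbf x}$ of the transcript. Agent $i$ reads its samples in order, possibly deciding adaptively when to stop. Let $T_i$ be the number it reads, and put
$$\Sigma=\frac1{n\alpha^2}+\frac{\sqrt{d\ln(d/\alpha)}}{\sqrt n\,\alpha}.$$

**Theorem 4.** Let Assumptions 1 and 3 hold, $0<\alpha\le1/(2n)$ and $0<p<\frac12$. There is a terminating algorithm in which every single sample has zero influence, $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le\alpha^2$, and
$$\mathbb P(T_i>t)\le C(\Sigma/t)^p\qquad\text{for all }i\text{ and }t>0.$$
The constant $C$ depends only on $p$ and $L$.

*Proof.* It suffices to reach root-mean-square error $17\alpha$ and then rescale $\alpha$. Fix $p'\in(p,\frac12)$, and set
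$$K=\lceil L\ln(2/\alpha)\rceil,\qquad \varrho=1-\frac1{4L},\qquad \zeta=\alpha^2,\qquad \rho=\frac c{\ln(d/\alpha)}.$$
For round $k\in\{0,\dots,K-1\}$ write $s=K-1-k$, and put
$$\beta_s=\sqrt n\,\alpha\varrho^{-s},\qquad b_s=\big\lceil\beta_s^{-2}+\sqrt{d/\rho}\,\beta_s^{-1}\big\rceil.$$
For $c\le1$ we have $b_s\le3c^{-1/2}(d/\alpha)^2$. A small $c$, depending only on $p'$, therefore ensures $\rho\le c_{p'}/\ln(4b_s/\zeta)$.

*The algorithm.* Let $\mathcal X$ and $\mathcal Y$ be finite $\zeta$-nets inside the centered balls of radii $1$ and $2$, respectively. Consider the mechanism that averages $b_s$ points of $\mathcal X$, adds $\Xi\sim N(0,2I/(\rho b_s^2))$, projects onto the larger ball, and rounds to $\mathcal Y$. It is $\rho$-zCDP. Convert it by Theorem 3(b) with exponent $p'$.

Start from a public $\mathbf x^0\in\mathcal K$. In round $k$, each agent runs this sampler with fresh coins on the gradients at $\mathbf x^k$ of its unread samples, rounded to $\mathcal X$. It floods the output $Y_i$ through $\mathcal G$. All agents then set
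$$\mathbf x^{k+1}=\operatorname{Proj}_{\mathcal K}\Big(\mathbf x^k-\frac1{nL}\sum_iY_i\Big).$$
The output is $\hat{\mathbf x}=\mathbf x^K$.

*Privacy.* Replace one sample of agent $i$ by a fixed value. Condition on the entire past before round $k$, including the number of samples read. The unread samples are i.i.d., apart from at most one fixed entry. By zero influence, the conditional law of $Y_i$ depends only on $k$, $\mathbf x^k$ and $\mathcal O_i$. By induction on $k$, the law of the adversary's view is unchanged.

*Accuracy.* Condition on the past. The average has variance at most $\beta_s^2$, and $\mathbb E\|\Xi\|^2\le2\beta_s^2$. The projection moves a point by at most $(\|\Xi\|-1)_+\le\|\Xi\|^2/4$. Each rounding moves it by at most $\zeta$. The conversion changes the mean by at most $4\zeta$ and the mean squared error by at most $9\zeta$.

As an estimate of $\nabla f_i(\mathbf x^k)$, $Y_i$ therefore has bias at most $6\zeta+\beta_s^2/2$. Its mean squared error is at most $6\beta_s^2+8\zeta^2+9\zeta\le17\beta_s^2$. The $Y_i$ are conditionally independent, so their average estimates $\nabla F(\mathbf x^k)$ with root-mean-square error at most
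$$6\alpha^2+\tfrac12\beta_s^2+\sqrt{17/n}\,\beta_s\le8\alpha\varrho^{-2s},$$
where we used $n\alpha\le\frac12$.

The exact projected gradient map fixes $\mathbf x^*$ and contracts by $q=1-1/L$. Also $\varrho^2-q\ge1/(2L)$. Minkowski's inequality gives
$$\big(\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\big)^{1/2}\le2q^K+\frac{8\alpha}L\sum_{s\ge0}(q/\varrho^2)^s\le17\alpha.$$

*Samples.* We have $T_i=\sum_sN_s$, where $\mathbb EN_s^p\le Cb_s^p$ because $p<p'$. Moreover $b_s\le1+C\Sigma\varrho^s$. Subadditivity of $x^p$ gives $\mathbb ET_i^p\le C(K+\Sigma^p)$. Since $\Sigma\ge1/\alpha$, we have $K\le C\Sigma^p$. Markov's inequality completes the proof. ∎

For the lower bound, let $\mathcal K$ be the centered ball of radius $\frac12$, and take
$$\ell_i(\mathbf x,\eta)=\tfrac12\big\|\mathbf x-\eta/(2\sqrt d)\big\|^2,\qquad \eta\in\{-1,1\}^d. \tag{11}$$
Under $\mathcal O_i$ the coordinates of $\eta$ are independent, with mean vector $\theta_i\in[-1,1]^d$. These instances satisfy Assumption 3, and $\mathbf x^*=\sum_i\theta_i/(2n\sqrt d)$. We adapt the fingerprinting method (Dwork et al., 2015; Steinke and Ullman, 2017) to a random sample size.

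**Theorem 5.** Let $0<\alpha\le1/(80\sqrt n)$. Suppose a terminating algorithm has perfect sample privacy and $\mathbb E\|\hat{\mathbf x}-\mathbf x^*\|^2\le\alpha^2$ on every instance (11). Draw $\theta_1,\dots,\theta_n$ independently and uniformly. Then some agent $i$ satisfies, for every integer $t\ge1$,
$$\mathbb P(T_i>t)\ge\min\Big\{\frac14,\ \max\Big\{\frac1{128\,\alpha\sqrt{nt}},\ \frac d{1024\,n\alpha^2t^2}\Big\}\Big\}.$$
In particular, $\mathbb E\sqrt{T_i}=\infty$.

*Proof.* The probability of a given transcript factors into one term per agent. So the $\theta_i$ are independent given $\Pi$, and
$$\alpha^2\ge\frac1{4n^2d}\sum_i\mathbb E\big\|\theta_i-\mathbb E[\theta_i|\Pi]\big\|^2.$$
Put $\beta=2\sqrt n\,\alpha\le\frac1{40}$. For some $i$, the vectors $\theta=\theta_i$ and $\hat\theta=\mathbb E[\theta_i|\Pi]$ satisfy $\mathbb E\|\hat\theta-\theta\|^2\le\beta^2d$. Below, a subscript $c$ denotes a coordinate.

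Let $\eta_1,\dots,\eta_t$ be the first $t$ samples of this agent, and put
$$S=\sum_{l\le t}\eta_l,\qquad Z=S-(t+2)\theta,\qquad \Delta=S-t\theta=Z+2\theta.$$
Let $E=\{T_i\le t\}$ and $\varepsilon=\mathbb P(T_i>t)$. We may assume $\varepsilon<\frac14$.

Let $\mathcal H$ be generated by these $t$ samples, all coins, and the other agents' parameters and samples. Then $E\in\mathcal H$, and on $E$ the transcript is determined by $\mathcal H$. Given $\mathcal H$, the coordinate $\theta_c$ has density proportional to $(1+\theta_c)^{(t+S_c)/2}(1-\theta_c)^{(t-S_c)/2}$. Integration by parts gives, for Lipschitz $\varphi$,
$$\mathbb E[Z_c\,\varphi(\theta_c)\,|\,\mathcal H]=-\mathbb E[(1-\theta_c^2)\varphi'(\theta_c)\,|\,\mathcal H]. \tag{12}$$
Taking $\varphi(\theta_c)=Z_c$ gives $\mathbb E[Z_c^2|\mathcal H]\le t+2$. Hence $\mathbb E[\,|\Delta_c|\;|\,\mathcal H]\le\sqrt{t+2}+2\le4\sqrt t$.

Let $h_c$ be $\hat\theta_c-\theta_c$ clipped to $[-4\beta,4\beta]$, and let $\Gamma=\mathbb E[\langle h,\Delta\rangle\mathbf 1_E]$. Apply (12) on $E$, and use $\mathbb E|2\theta_ch_c|\le4\beta$ and Chebyshev's inequality. This gives
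$$\Gamma\ge\sum_c\mathbb E\big[(1-\theta_c^2)\,\mathbf 1_E\,\mathbf 1_{|\hat\theta_c-\theta_c|<4\beta}\big]-4\beta d\ge d\Big(\frac23-\varepsilon-\frac1{16}-4\beta\Big)\ge\frac d4.$$

Given all the parameters, $h$ is a function of $\Pi$. By perfect sample privacy it is then independent of each $\eta_l$. Therefore
$$\mathbb E\langle h,\eta_l-\theta\rangle=0,\qquad \mathbb E\langle h,\eta_l-\theta\rangle^2\le\mathbb E\|h\|^2\le16\beta^2d.$$
The first relation gives $\Gamma=-\mathbb E[\langle h,\Delta\rangle\mathbf 1_{T_i>t}]$. We bound this in two ways. Conditioning on $\mathcal H$ gives $\Gamma\le16\beta d\sqrt t\,\varepsilon$. The Cauchy–Schwarz inequality, applied for each $l$, gives $\Gamma\le4t\beta\sqrt{d\varepsilon}$. Comparing each bound with $\Gamma\ge d/4$ proves the theorem. ∎

**Corollary 1.** Fix a connected graph, $L\ge2$ and $\alpha\le1/(80n)$. Let $T^*$ be the least positive integer $t$ for which some terminating algorithm, on all instances satisfying Assumption 3, has perfect sample privacy, mean squared error at most $\alpha^2$, and $\mathbb P(T_i>t)\le0.1$ for each agent. Then
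$$c\Big(\frac1{n\alpha^2}+\frac{\sqrt d}{\sqrt n\,\alpha}\Big)\le T^*\le C\Big(\frac1{n\alpha^2}+\frac{\sqrt{d\ln(d/\alpha)}}{\sqrt n\,\alpha}\Big),$$
where $c$ is universal and $C$ depends only on $L$.

*Proof.* Combine Theorem 5 with Theorem 4 for $p=\frac14$. ∎

**Remark 2.** Theorem 5 covers any fixed number of iterations of (1) with bounded batches, whatever the law of the private stepsizes. Once the messages allow estimation of $\mathbf x^*$ on the family (11) to the stated accuracy, they depend on some individual sample in some instance. The exponent $\frac12$ has a classical explanation: Wald's identity for centered increments of finite variance holds whenever $\mathbb E\sqrt T<\infty$ (Burkholder and Gundy, 1970).

## 4. Numerical Illustration

The following values are computed from (4); no simulation is involved. For $m=1$ and $r=2^j$,
$$U_j=z_1+\kappa\sqrt2\,\operatorname{Im}\prod_{l=1}^r\Big(1+\mathrm i\,\frac{z_{r+l}-z_l}{\sqrt{8r}}\Big).$$
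If one input $z_l$ is fixed at $z$ and the others have mean $\mu$, then $\mathbb EU_j-\mu$ is a multiple of $z-\mu$. The table lists that multiple.

| Batch size | Probability | $l=1$ | $l=2$ | $l=3$ |
|---|---|---|---|---|
| 2 | 0.293 | −0.707 | 1.707 | 0 |
| 4 | 0.207 | −0.207 | −1.207 | 1.207 |
| 8 | 0.146 | 0.146 | −0.854 | −0.854 |
| 16 | 0.104 | 0.396 | −0.604 | −0.604 |

At any fixed batch size the sign depends on the samples read, which is why the size must stay secret. Averaged over all sizes, every column vanishes. For $l=2$, the weighted sum is $\frac12-\frac14-\frac18-\cdots=0$. The batch has at most $4$ samples with probability $\frac12$, and at most $256$ with probability $\frac{15}{16}$.

## 5. Conclusions

With i.i.d. data, bounded gradients and unobserved sample counts, exact convergence is compatible with zero leakage about each sample, even when all other agents collude and nothing is encrypted. Random stepsizes with bounded batches cannot provide this in general, whereas a secret heavy-tailed batch size can. For well-conditioned strongly convex problems and small target error, the typical sample size is that of approximate differential privacy at $\epsilon=1$, up to logarithms. It remains open whether the logarithm in Corollary 1 can be removed, and whether the conversion in Theorem 3 can be made computationally efficient.
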